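# The harmonic mean rule for time-dependent functions with arbitrary smoothness norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-dependent function observed in Gaussian white noise of intensity $\epsilon$ is commonly modelled by one smoothness condition on its slices and another on its pixel curves. For Besov conditions, the classical rate is governed by a harmonic mean of the smoothness parameters. We ask whether this rule holds for two arbitrary norms. Suppose that their unit balls have $L^2$-entropy $O(u^{-\gamma_1})$ and $O(u^{-\gamma_2})$, and that the norms have Rademacher types $p_1$ and $p_2$. If
$$\gamma_1(1/p_1-1/2)+\gamma_2(1/p_2-1/2)<1,$$
then the joint class has entropy $O(u^{-\gamma_1-\gamma_2})$, and an adaptive estimator attains the rate $\epsilon^{4/(2+\gamma_1+\gamma_2)}$ with no logarithmic factor. In particular, this holds for all pairs of norms when $\gamma_1+\gamma_2<2$. The rate is minimax whenever $p_1,p_2>1$ and the two entropy orders are exact. The threshold is sharp, and we determine the worst-case exponent beyond it.

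*Keywords:* Adaptivity; Anisotropy; Metric entropy; Minimax rates; Rademacher type; Time-dependent images.

*AMS classifications:* Primary 62G05, 62G20; Secondary 41A46, 46B07.

## 1. Introduction

When a multivariate function has different smoothness in different directions, its optimal rate of estimation is usually governed by the harmonic mean of the smoothness parameters (see Kerkyacharian, Lepski and Picard (2001), Lepski (2015) and the references therein). The known proofs work with an explicit local description of the function class, by kernels, wavelets or piecewise polynomials.

For time-dependent functions, Chow, Khasminskii and Liptser (2001) and Bigot and Sapatinas (2012) studied the model
$$dY(t,x)=f(t,x)\,dt\,dx+\epsilon\,dW(t,x),\qquad t\in T,\ x\in\mathcal X, \tag{1.1}$$
where $W$ is Gaussian white noise. Bigot and Sapatinas place each slice $f(t,\cdot)$ in a $d$-dimensional Besov ball of smoothness $s_1$, and the time course of each spatial wavelet coefficient in a Besov ball of smoothness $s_2$. Their rate is
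$$\epsilon^{4s/(2s+d+1)},\qquad \frac{d+1}{s}=\frac d{s_1}+\frac1{s_2}. \tag{1.2}$$
They close by proposing anisotropic and curvelet-type classes for the slices.

The numbers $d/s_1$ and $1/s_2$ are the entropy exponents of the two Besov balls. Thus (1.2) says that *entropy exponents add*, a statement that makes sense for any class of images and any class of curves. We ask when it is true.

The answer has two parts. First, the rule needs no basis, locality, boundedness or translation invariance. It holds for arbitrary norms on arbitrary measure spaces under the condition in the abstract (Theorem 3), and it is exact for each pair of non-trivial type with exact entropy orders (Theorem 1). That condition has the form of the dense-zone condition of Kerkyacharian, Lepski and Picard (2001), with the integrability index replaced by the type of the norm. Second, for all values of $(\gamma_1,p_1,\gamma_2,p_2)$, we find the largest exponent that the joint class can have (Theorems 2 and 3).

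Earlier results of this kind known to us concern specific classes, such as the Nikol'skii and Besov classes above or coordinatewise monotone functions (Gao and Wellner, 2007). Edmunds and Netrusov (2014) and Mayer and Ullrich (2021) study the entropy of vector-valued and mixed-norm balls, where the sections are constrained in only one direction. Our proofs combine spectral sparsification with Pisier's regular ellipsoids, and borrowed ideas are credited where they are used.

Section 2 gives an example. Sections 3 and 4 introduce the tools and the function classes. Lower bounds are in Section 5 and upper bounds in Section 6. Section 7 contains applications, Section 8 some remarks, and Section 9 (Appendix) the technical lemmas.

## 2. A motivating example

Let $\mathcal X$ be the unit disc and $T=[0,1]$. Model the slices by shallow ReLU networks, taking for $K_1$ the closed convex hull in $L^2(\mathcal X)$ of the functions $\pm(\omega\cdot x+b)_+$ with $|\omega|=1$ and $|b|\le1$. Allow the pixel curves to jump, taking for $K_2$ the unit ball of $BV[0,1]$. The entropy exponents are $\gamma_1=4/5$ (Siegel and Xu, 2024) and $\gamma_2=1$.

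The class $K_1$ is not defined through a basis, so the usual coefficientwise argument is unavailable. One could project linearly in one variable and treat the other non-linearly. However, the Kolmogorov widths of $K_1$ and $K_2$ decay only like $n^{-3/4}$ and $n^{-1/2}$. This approach gives the exponent $\min\{4/3+1,\,4/5+2\}=7/3$, hence the rate $\epsilon^{12/13}$. We shall see that the minimax rate is $\epsilon^{20/19}$, which corresponds to $\gamma_1+\gamma_2=9/5$.

## 3. Entropy and type

We write $\|\cdot\|$ and $B$ for the norm and unit ball of the Hilbert space at hand. All projections are orthogonal. Let $N(S,S')$ be the least number of translates of $S'$ that cover $S$, and put
$$H(S,u)=\log N(S,uB),\qquad e_k(S)=\inf\{u:H(S,u)\le k\},\qquad u,k>0.$$
We use the following elementary facts.

- $H(S+S',u+u')\le H(S,u)+H(S',u')$.
- The centres of a cover can be taken in $S$ if the radius is doubled.
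- If $S=-S$ and $H(S,u)<\log2$, then $S\subset uB$.
- A bound $H(S,u)\le Cu^{-\gamma}$ for all $u$ is equivalent to a bound $e_k(S)\le C'k^{-1/\gamma}$ for all $k$.

A *ball* is a compact convex set $K=-K$ in a Hilbert space. Its gauge $\|\cdot\|_K$ is infinite off the span of $K$. The ball has *type* $p\in[1,2]$ if, for independent random signs $\xi_a$ and all finite families $(v_a)$,
$$\mathbb E\Big\|\sum\xi_av_a\Big\|_K\le C\Big(\sum\|v_a\|_K^p\Big)^{1/p}.$$
Every ball has type 1. Subspaces and quotients of $\ell_q(\ell_p)$, with $1\le p,q<\infty$, have type $\min(p,q,2)$.

Besides Sudakov's inequality and the contraction principle (Ledoux and Talagrand, 1991), the main theorems rely on three published results.

**(F1)** (Pisier, 1989a; 1989b, Chapter 7.) For each $\alpha>1/2$ there is $c_\alpha\ge1$ such that every symmetric convex body $K\subset\mathbb R^n$ admits a centred ellipsoid $\mathcal E$ with
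$$\max\{\log N(K,t\mathcal E),\ \log N(\mathcal E,tK)\}\le c_\alpha n\,t^{-1/\alpha},\qquad t\ge1.$$

**(F2)** (Pisier, 1982; 1989b, Chapter 2.) Let $K$ have type $p>1$, let $g$ be standard Gaussian in $\mathbb R^n$, and let $v(g)$ be a simple function with values in $K$. Then
$$\mathbb E\Big\|\sum_a g_a\,\mathbb E[g_av(g)]\Big\|_K^2\le C,$$
where $C$ depends only on $K$.

**(F3)** (Batson, Spielman and Srivastava, 2012.) For each $k$-dimensional subspace $V\subset L^2(\mathcal X)$, there are $n\le4k$ points $x_a$, outside any given null set, and weights $w_a>0$ such that
$$\|v\|^2\le\sum_{a\le n}w_av(x_a)^2\le9\|v\|^2,\qquad v\in V.$$

The original statement of (F3) is for finite $\mathcal X$. The general case follows because, for an orthonormal basis $\phi=(\phi_1,\dots,\phi_k)^\top$ of $V$, the matrix $I=\int\phi\phi^\top dx$ is a finite positive combination of matrices $\phi(x)\phi(x)^\top$, by Carathéodory's theorem.

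The next notion describes how much entropy remains after finitely many directions have been removed. It will replace a multiresolution analysis.

**Definition 1.** Let $\gamma>0$ and $0<\rho\le1$. A ball $K$ is *$(\gamma,\rho)$-regular* if $H(K,u)\le Cu^{-\gamma}$ for all $u>0$ and, for every $n\ge1$, there is a projection $P$ of rank at most $Cn$ such that
$$H((I-P)K,u)\le Cn\,(u^{-\gamma}/n)^{1/\rho},\qquad u>0. \tag{3.1}$$

For $\rho=1$ one can take $P=0$. The following result is proved in Section 9.1.

**Proposition 1.** *If $K$ has type $p$ and $H(K,u)\le Cu^{-\gamma}$ for all $u>0$, then $K$ is $(\gamma,\rho)$-regular whenever $\gamma(1/p-1/2)<\rho<1$.*

## 4. Smoothness assumptions on the response function

Let $T$ and $\mathcal X$ be $\sigma$-finite measure spaces with separable $L^2$ spaces. Model (1.1) means that we observe $Y(g)=\langle f,g\rangle+\epsilon W(g)$ for $g\in L^2(T\times\mathcal X)$, where $W$ is the isonormal process.

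**Definition 2.** For balls $K_1\subset L^2(\mathcal X)$ and $K_2\subset L^2(T)$, let
$$\mathbf F=\mathbf F(K_1,K_2)=\Big\{f\in L^2(T\times\mathcal X):\ \int_T\|f(t,\cdot)\|_{K_1}^2dt\le1,\ \int_{\mathcal X}\|f(\cdot,x)\|_{K_2}^2dx\le1\Big\}.$$

This set is convex and symmetric. On probability spaces, it contains every function whose slices lie in $K_1$ and whose pixel curves lie in $K_2$. Its minimax risk is
$$\mathcal R_\epsilon(\mathbf F)=\inf_{\hat f}\sup_{f\in\mathbf F}\mathbb E\|\hat f-f\|^2.$$

**Assumption (A).** For $i=1,2$, the ball $K_i$ has type $p_i\in[1,2]$, and $H(K_i,u)\le Cu^{-\gamma_i}$ for all $u>0$, where $\gamma_i>0$.

To state the results, put $\sigma_i=1/p_i-1/2$ and $\rho_i=\min\{1,\gamma_i\sigma_i\}$, and define
$$\theta=\min_{i=1,2}\frac{\gamma_i}{1-\rho_i},\qquad \Gamma=\gamma_1+\gamma_2+\theta\,(\rho_1+\rho_2-1)_+. \tag{4.1}$$
Here $\Gamma=\infty$ if $\rho_1=\rho_2=1$. When nothing is assumed about the norms, so that $p_1=p_2=1$, and $\gamma_1\le\gamma_2$, this reads
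$$\Gamma=\begin{cases}\gamma_1+\gamma_2,&\gamma_1+\gamma_2\le2,\\ 2\gamma_2/(2-\gamma_1),&\gamma_1+\gamma_2>2,\ \gamma_2<2,\\ \gamma_2+2\gamma_1/(2-\gamma_1),&\gamma_1<2\le\gamma_2,\\ \infty,&\gamma_1\ge2.\end{cases}$$

The positive constants $c,C$ may depend on the balls and on fixed exponents, but never on $\epsilon$, on a covering radius or on a running index.

## 5. Minimax lower bounds for the $L^2$-risk

The first bound applies to each individual pair of norms.

**Theorem 1.** *Assume (A), with $p_i>1$ and $\rho_i<1$ for $i=1,2$. Assume also that $H(K_i,u)\ge cu^{-\gamma_i}$ for all small $u$. Then, for all sufficiently small $\epsilon$,*
$$\mathcal R_\epsilon(\mathbf F)\ge c\,\epsilon^{4/(2+\gamma_1+\gamma_2)}.$$

*Proof.* Fix $i$ and drop it from the notation. We claim that, for each small $\delta$, there are orthonormal $\phi_1,\dots,\phi_m$ with
$$m\asymp\delta^{-\gamma},\qquad \mathbb E\Big\|\sum_{a\le m}g_a\phi_a\Big\|_K^2\le Cm\delta^{-2}, \tag{5.1}$$
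where the $g_a$ are independent standard Gaussian variables. The use of (F2) to find such a system is in the spirit of Figiel and Tomczak-Jaegermann (1979).

Let $S=K\cap b\delta B$. The part of $K$ in any Hilbert ball of radius $b\delta$ lies in a translate of $2S$. Hence, for a large constant $b$,
$$H(S,2\delta)\ge H(K,4\delta)-H(K,b\delta)\ge2c_0\delta^{-\gamma}$$
with $c_0>0$. Apply Proposition 1 with $n$ a large constant multiple of $\delta^{-\gamma}$. It gives a projection $P$ of rank $k\le Cn$ such that $H((I-P)K,\delta)\le c_0\delta^{-\gamma}$. Therefore $H(PS,\delta)\ge c_0\delta^{-\gamma}$.

Let $g$ be standard Gaussian on the range of $P$. By Sudakov's inequality, the maximizer $v(g)$ of $\langle g,\cdot\rangle$ over a suitable finite subset of $S$ satisfies $\mathbb E\langle g,v(g)\rangle\ge c_1\delta\sqrt n$. Define $Dz=\mathbb E[\langle g,z\rangle v(g)]$ for $z$ in the range of $P$. Then
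$$\operatorname{tr}(PD)\ge c_1\delta\sqrt n,\qquad \|D\|_{HS}\le b\delta,\qquad \mathbb E\|Dg\|_K^2\le C.$$
The second bound is Bessel's inequality and the third is (F2).

The singular values of $D$ thus sum to at least $c_1\delta\sqrt n$. Those below $c_1\delta\sqrt n/(2k)$ contribute at most half of this amount. By Cauchy–Schwarz, the number $m$ of the others satisfies $\sqrt m\,b\delta\ge c_1\delta\sqrt n/2$. Hence $m\asymp n$, and each of these $m$ singular values is at least $c\delta/\sqrt m$. Their left singular vectors satisfy (5.1), by the contraction principle.

Now take $\delta^{2+\gamma_1+\gamma_2}=\epsilon^2$, and let $(\phi_a)_{a\le m_1}$ and $(\chi_l)_{l\le m_2}$ be the systems obtained for $K_1$ and $K_2$. For $0<\kappa\le1$, put
$$f_\xi(t,x)=\kappa\epsilon\sum_{a,l}\xi_{al}\,\phi_a(x)\chi_l(t).$$
If the $\xi_{al}$ are independent standard Gaussian variables, then $f_\xi(t,\cdot)$ has the law of $\kappa\epsilon(\sum_l\chi_l(t)^2)^{1/2}\sum_ag_a\phi_a$. Consequently
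$$\mathbb E\int_T\|f_\xi(t,\cdot)\|_{K_1}^2dt\le C\kappa^2\epsilon^2m_1m_2\delta^{-2}\le C\kappa^2,$$
and likewise in the other variable. By Jensen's inequality, these bounds hold for random signs up to a factor $\pi/2$. For a small constant $\kappa$, Markov's inequality gives $f_\xi\in\mathbf F$ for at least $31/32$ of the sign patterns. Lemma 5 then yields $\mathcal R_\epsilon(\mathbf F)\ge cm_1m_2\epsilon^2\ge c\delta^2$. ∎

The second bound shows that the rule fails beyond the threshold.

**Theorem 2.** *Let $\gamma_i>0$ and $p_i\in[1,2]$ be such that $\rho_1+\rho_2>1$, and let $\gamma_1+\gamma_2<\Gamma'<\Gamma$. There are balls $K_1,K_2\subset L^2[0,1]$ satisfying (A) such that, for all sufficiently small $\epsilon$,*
$$\mathcal R_\epsilon(\mathbf F)\ge c\,\epsilon^{4/(2+\Gamma')}.$$
*The bound already holds for the functions with every slice in $K_1$ and every pixel curve in $K_2$.*

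*Proof.* Both $\sigma_i$ are positive. Decreasing the $\gamma_i$ slightly if necessary, we may assume that $\gamma_i\sigma_i\ne1$. Write $\Gamma'=\gamma_1+\gamma_2+\vartheta(\rho_1+\rho_2-1)$, where $0<\vartheta<\theta$. For $j\ge0$, set
$$n_j=\lceil2^{j\vartheta}\rceil,\qquad a_{ij}=\lceil2^{j(\gamma_i-\vartheta(1-\rho_i))}\rceil.$$
Divide $[0,1]$ into $n_j$ equal intervals $I_l$, and each of these into $a_{ij}$ equal parts. Let $U_{ij}$ be the set of step functions $v$ on this partition with $\sum_l\|v1_{I_l}\|^{p_i}\le1$. Define
$$K_i=\Big\{\sum_j2^{-j}v_j:\ \sum_j\|v_j\|_{U_{ij}}^{p_i}\le1\Big\}.$$
This is a ball. Its norm is a quotient of an $\ell_{p_i}$-sum of Euclidean norms, so it has type $p_i$.

To check the entropy bound, drop the index $i$. If $\gamma\sigma<1$, put $\eta_j=2^{-j(1+\vartheta\sigma)}$, so that $n_ja_j\asymp\eta_j^{-\gamma}$. Lemma 3 gives
$$H(2^{-j}U_j,u)\le C\eta_j^{-\gamma}(\eta_j/u)^r \tag{5.2}$$
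for each $0<r<1/\sigma$. If $\gamma\sigma>1$, put $\eta_j=2^{-j}$. The second bound of Lemma 3 gives (5.2) for $r=1/\sigma$. It then holds for all larger $r$, since its left side vanishes for $u\ge\eta_j$. In both cases we may take $r$ on either side of $\gamma$, and Lemma 4 gives $H(K,u)\le Cu^{-\gamma}$.

The diagonal squares $I_l\times I_l$ contain $m_j=n_ja_{1j}a_{2j}\asymp2^{j\Gamma'}$ rectangles of the product partition. Consider the functions equal to $\pm2^{-j}\sqrt{n_j}$ on each of these rectangles and to zero elsewhere. Every section of such a function is supported on one $I_l$ and has norm $2^{-j}$, so it lies in the appropriate $K_i$.

These functions are the vertices of an $m_j$-dimensional cube of half-side $2^{-j}/\sqrt{m_j}$. Take the first $j$ for which this is at most $\epsilon$. By Lemma 5, the risk is at least $c4^{-j}\asymp\epsilon^{4/(2+\Gamma')}$. ∎

## 6. Minimax upper bound for the $L^2$-risk

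A projection of $L^2(\mathcal X)$ acts on functions of $(t,x)$ slice by slice, and a projection of $L^2(T)$ acts pixel by pixel. The two actions commute.

### 6.1 Functions with nearly finite-dimensional slices

A projection in $x$ mixes the pixel curves and can greatly increase their $K_2$-norms. The following lemma avoids this difficulty by encoding a few of the original curves. For the use of sparsification in sampling discretization, see Limonova and Temlyakov (2022).

**Lemma 1.** *Let $K\subset L^2(T)$ be a ball, let $P$ be a projection of $L^2(\mathcal X)$ of rank $k$, and let*
$$\mathcal G=\Big\{h:\ \|h-Ph\|\le u,\ \int_{\mathcal X}\|h(\cdot,x)\|_K^2dx\le1\Big\}.$$
*Then $H(\mathcal G,28u)\le73\,k\,H(K,u)$. The same holds with the variables exchanged.*

*Proof.* Let $N=N(K,uB)$. If $k=0$ or $N=1$, then $\mathcal G\subset uB$. Otherwise, let $h_1,\dots,h_M\in\mathcal G$ be more than $28u$ apart, and put
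$$q_l(x)=\|h_l(\cdot,x)\|_K^2+u^{-2}\|(h_l-Ph_l)(\cdot,x)\|^2,\qquad q=\frac1M\sum_lq_l.$$
Then $\int q\le2$. Apply (F3) to the span of the range of $P$ and $\sqrt q$. We obtain $n\le8k$ points and weights with $\sum_aw_aq(x_a)\le18$.

Write $[h]^2=\sum_aw_a\|h(\cdot,x_a)\|^2$. Expanding in an orthonormal basis of $L^2(T)$, we get $\|Ph\|\le[Ph]$ from (F3).

At least $M/2$ indices $l$ satisfy $\sum_aw_aq_l(x_a)\le36$. For such a function $h=h_l$ we have $[h-Ph]\le6u$, and the integers
$$m_a=\big\lceil\sqrt{nw_a}\,\|h(\cdot,x_a)\|_K\big\rceil$$
satisfy $\sum m_a^2\le49n$, hence $\sum m_a\le7n$. Among the centres of a fixed minimal $u$-cover of $K$, choose $s_a$ such that
$$\|\sqrt{nw_a}\,h(\cdot,x_a)-m_as_a\|\le m_au.$$

If $h$ and $h'$ have the same code $(m_a,s_a)_{a\le n}$, then $[h-h']\le14u$, and so
$$\|h-h'\|\le2u+[P(h-h')]\le2u+12u+14u=28u.$$
The codes are therefore distinct. Thus $M\le2\binom{8n}nN^n\le N^{9n+1}\le N^{73k}$. A maximal separated set is a cover, which proves the lemma. ∎

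In particular, $\mathbf F$ is always totally bounded, since the compactness of $K_1$ provides a finite-rank $P$ with $(I-P)K_1\subset uB$.

### 6.2 The entropy of the joint class

We now apply Lemma 1 alternately in time and in space. Each application makes the next one cheaper.

**Proposition 2.** *Let $K_i$ be $(\gamma_i,\rho_i)$-regular, for any numbers $\rho_i\in(0,1]$, and compute $\Gamma$ from these numbers by (4.1). Then*
$$H(\mathbf F,\delta)\le C\delta^{-\Gamma'},\qquad 0<\delta\le1, \tag{6.1}$$
*for every $\Gamma'>\Gamma$. If $\rho_1+\rho_2<1$, then (6.1) holds with $\Gamma'=\gamma_1+\gamma_2$.*

*Proof.* We may assume that $\rho_1<1$ and $\theta=\gamma_1/(1-\rho_1)$. Fix $0<\kappa<1-\rho_1$, and define $M$ by $M^\kappa=\max_i56^{\gamma_i/\rho_i}$. Put $u_j=56^{-j}\delta$. Let $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$.

Let $R_0=0$. For $j\ge1$ and $i=i(j)$, let $R_j$ be the projection in (3.1) for $K_i$ with $n=\delta^{-\gamma_i}M^{j\rho_i}$. Then, for all $j\ge0$ and $i=i(j)$,
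$$\operatorname{rank}R_j\le C\delta^{-\gamma_i}M^{j\rho_i},\qquad H((I-R_j)K_i,u_{j+1})\le C\delta^{-\gamma_i}M^{j(\rho_i-1+\kappa)}. \tag{6.2}$$
Call a set $\mathcal C\subset\mathbf F$ a *$j$-cell* if $(I-R_j)\mathcal C$ has diameter at most $2u_j$.

Let $J$ be the first even integer for which the last expression in (6.2) is below $\log2$. Then
$$M^J\le C\delta^{-\gamma_1/(1-\rho_1-\kappa)}. \tag{6.3}$$
Moreover $(I-R_J)K_1\subset u_JB$. Integrating over $t$ shows that $\mathbf F$ itself is a $J$-cell.

Next, let $\mathcal C$ be a $(j+1)$-cell, and fix $f_0\in\mathcal C$. Consider the functions
$$h=(I-R_j)\frac{f-f_0}2,\qquad f\in\mathcal C.$$
Since $R_j$ and $R_{j+1}$ commute, $\|h-R_{j+1}h\|\le u_{j+1}$. Since $(f-f_0)/2\in\mathbf F$, the sections of $h$ satisfy the integral condition of Lemma 1 for the ball $(I-R_j)K_{i(j)}$.

Cover these functions by Hilbert balls of radius $28u_{j+1}$, using Lemma 1. If $f$ and $f'$ correspond to the same ball, then $\|(I-R_j)(f-f')\|\le112u_{j+1}=2u_j$. Hence $\mathcal C$ is a union of $j$-cells, and the logarithm of their number is at most
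$$73\operatorname{rank}(R_{j+1})\,H((I-R_j)K_{i(j)},u_{j+1})\le C\delta^{-\gamma_1-\gamma_2}M^{j(\rho_1+\rho_2-1+\kappa)}.$$

A $0$-cell has diameter at most $2\delta$. Descending from $J$ to $0$, we obtain
$$H(\mathbf F,2\delta)\le C\delta^{-\gamma_1-\gamma_2}\sum_{j<J}M^{j(\rho_1+\rho_2-1+\kappa)}.$$
If $\rho_1+\rho_2<1$, choose $\kappa<1-\rho_1-\rho_2$, and the sum is bounded. Otherwise, (6.3) gives (6.1) with the exponent
$$\gamma_1+\gamma_2+\gamma_1\frac{\rho_1+\rho_2-1+\kappa}{1-\rho_1-\kappa},$$
which tends to $\Gamma$ as $\kappa\to0$. ∎

### 6.3 Adaptive estimation

The two norms need not be known. Let $\mathbf F^{(m)}=\mathbf F(K_1^{(m)},K_2^{(m)})$, $m\ge1$, be any countable list of candidates. We use standard penalized selection (Barron, Birgé and Massart, 1999).

For integers $1\le m,l\le1/\epsilon$, let $\mathcal N_{ml}$ be the set of centres of a minimal $2^{-l}$-cover of $\mathbf F^{(m)}$. Give $g\in\mathcal N_{ml}$ the weight $\Delta(g)=\log|\mathcal N_{ml}|+m+l$, so that $\sum e^{-\Delta(g)}\le1$. Let $\hat f$ minimize
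$$\|g\|^2-2Y(g)+16\epsilon^2\Delta(g)$$
over the disjoint union of these sets.

**Theorem 3.** *Let $\mathbf F$ be a class in the list that satisfies (A). If $\rho_1+\rho_2<1$, then, for $0<\delta\le1$ and all sufficiently small $\epsilon$,*
$$H(\mathbf F,\delta)\le C\delta^{-\gamma_1-\gamma_2},\qquad \sup_{f\in\mathbf F}\mathbb E\|\hat f-f\|^2\le C\epsilon^{4/(2+\gamma_1+\gamma_2)}.$$
*In general, both bounds hold with $\gamma_1+\gamma_2$ replaced by any $\Gamma'>\Gamma$. The same conclusions hold under the hypotheses of Proposition 2 in place of (A).*

*Proof.* Increase slightly each $\rho_i$ that is smaller than 1. The entropy bounds then follow from Propositions 1 and 2 and the continuity of (4.1).

Fix a candidate $g_0$, and put $Z_g=W(g-g_0)/\|g-g_0\|$, with $0/0=0$. The definition of $\hat f$ and the inequality $2\epsilon W(g-g_0)\le\frac14\|g-g_0\|^2+4\epsilon^2Z_g^2$ give
$$\tfrac12\|\hat f-f\|^2\le\tfrac32\|g_0-f\|^2+16\epsilon^2\Delta(g_0)+16\epsilon^2\max_g\{Z_g^2/4-\Delta(g)\}.$$
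Since $\mathbb Ee^{Z_g^2/4}\le\sqrt2$, the maximum has expectation at most $\log\sqrt2$. If $\mathbf F=\mathbf F^{(m)}$ satisfies (6.1), choosing $g_0\in\mathcal N_{ml}$ nearest to $f$ bounds the risk by
$$C\{4^{-l}+\epsilon^2(2^{l\Gamma'}+m+l)\}.$$
It remains to take $2^{-l}\asymp\epsilon^{2/(2+\Gamma')}$. ∎

Theorems 2 and 3, together with Theorem 1 applied to $L^2$-Sobolev balls, show that $\Gamma$ is exactly the worst-case exponent under (A). In particular, the exponent $\gamma_1+\gamma_2$ is valid for all pairs with given parameters, up to factors $\epsilon^{-o(1)}$, if and only if $\rho_1+\rho_2\le1$.

## 7. Applications

### 7.1 Network slices and curves of bounded variation

In the example of Section 2, take $p_1=p_2=1$. Then $\rho_1+\rho_2=9/10$, so Theorem 3 applies.

For the lower bound, $K_1$ contains a ball of the Sobolev space $W^{5/2,2}$ (Mao, Siegel and Xu, 2024, Theorem 1), and $K_2$ contains a ball of $W^{1,2}$. These balls have type 2 and entropies of exact orders $u^{-4/5}$ and $u^{-1}$. Applying Theorem 1 to them, we conclude that
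$$\mathcal R_\epsilon(\mathbf F)\asymp\epsilon^{20/19}.$$

### 7.2 Besov curves and arbitrary slices

Consider a $d$-dimensional Besov ball $B^s_{p,q}(A)$, defined by wavelet coefficients, with $1\le p<2$ and $s>d\sigma$, where $\sigma=1/p-1/2$. Its $j$-th level lies in an $\ell_p$-ball of dimension of order $2^{jd}$ and radius $C2^{-j(s-d\sigma)}$. Apply Lemma 3 with $a=1$ and Lemma 4 with $\eta_j=2^{-js}$. They show that the Besov ball is $(d/s,\rho)$-regular for $d\sigma/s<\rho<1$, whatever $q$ is. For $p\ge2$, embedding into spaces with $p$ slightly below 2 gives every $\rho\in(0,1)$.

Now let $\mathcal X$ be the set of spatial wavelet indices with counting measure, and identify a function with its coefficient curves $\alpha_\lambda(t)$. Bigot and Sapatinas assume that $\|\alpha_\lambda\|_{B^{s_2}_{p_2,q_2}}\le A_\lambda$ with $\sum A_\lambda^2\le A_2^2$. Each of their classes therefore lies in $\mathbf F(B^{s_1}_{p_1,q_1}(A_1),B^{s_2}_{p_2,q_2}(A_2))$. We recover the upper bound (1.2) whenever
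$$\frac d{s_1}\Big(\frac1{p_1}-\frac12\Big)_++\frac1{s_2}\Big(\frac1{p_2}-\frac12\Big)_+<1.$$

More generally, keep the Besov condition in time and let $K_1$ be any ball as in (A). The rate $\epsilon^{4/(2+\gamma_1+1/s_2)}$ is attained whenever $\rho_1+(1/p_2-1/2)_+/s_2<1$. This covers, in that range, the anisotropic and curvelet-type balls that they propose, once the entropy exponent for still images is known. If $p_2\ge2$, no condition on $\rho_1$ is needed: apply Lemma 1 once, with the projection onto the first $Cu^{-1/s_2}$ time wavelets.

## 8. Concluding remarks

The harmonic mean rule follows from convexity, within a range determined by type. We mention an extension and some limits of the results.

[`More variables`] The set $\mathbf F$ is totally bounded, and it is closed by Fatou's lemma, so it is again a ball. By induction, the entropy bound with exponent $\sum\gamma_i$ holds for any number of groups of variables, with arbitrary norms, provided that $\sum\gamma_i<2$.

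[`Convexity`] Convexity cannot be dropped, however small the exponents are. In the proof of Theorem 2, take $n_j=4^j$ and $a_{ij}=\lceil2^{j\gamma_i}\rceil$. Let $K_i$ consist of zero and, for all $j$, the step functions with values $\pm1$ on one $I_l$ and zero elsewhere. These bounded classes have entropy $O(u^{-\gamma_i})$. The same cubes show that the functions with sections in them have minimax risk at least $c\epsilon^{4/(4+\gamma_1+\gamma_2)}$.

[`What is not settled`] For $\rho_1+\rho_2\ge1$, we determine the worst-case exponent but not the factors of order $\epsilon^{-o(1)}$. Theorem 1 does not cover norms of type 1 only, except through subsets as in Section 7.1. It concerns $\mathbf F$, and makes no claim about the smaller classes with prescribed radii $(A_\lambda)$. Finally, the estimator of Section 6.3 is not computationally efficient.

## 9. Appendix

### 9.1 Proof of Proposition 1

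We start with a consequence of (F1). Its proof is Milman's device of repeatedly halving the dimension (compare Milman and Pisier, 1987).

**Lemma 2.** *Let $1/2<\alpha<\beta$, let $\eta>0$ and let $n\ge1$ be an integer. Let $K$ be a finite-dimensional ball with $e_m(K)\le\eta(n/m)^\beta$ for all $m\ge n$. There is a projection $P$ of rank at most $n$ such that*
$$e_k((I-P)K)\le C\eta(n/k)^\alpha,\qquad 0<k\le n,$$
*where $C$ depends only on $\alpha$ and $\beta$.*

*Proof.* Put $n_j=2^jn$. Choose $J$ with $\dim K\le n_J$, and let $P_J$ project onto the span of $K$. We construct decreasing projections $P_J,\dots,P_0$ with $\operatorname{rank}P_j\le n_j$.

Given $P_{j+1}$, let $\mathcal E$ be the ellipsoid of (F1) for $K'=P_{j+1}K$ in its span. Since $\log N(\mathcal E,(2c_\alpha)^\alpha K')\le n_j$, we have $H(\mathcal E,u_j)\le2n_j$ for $u_j=C\eta2^{-j\beta}$. If $m$ semi-axes of $\mathcal E$ exceed $8u_j$, a volume comparison in their span gives $m\log8\le2n_j$, so that $m\le n_j$. Let $P_j$ project onto this span.

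Then $(P_{j+1}-P_j)\mathcal E\subset8u_jB$, and the other half of (F1) gives
$$e_k((P_{j+1}-P_j)K)\le C\eta2^{-j\beta}(n_j/k)^\alpha,\qquad 0<k\le n_j.$$
Choose $\kappa>0$ with $\alpha(1+\kappa)<\beta$. Apply this bound with $k_j=k(1-2^{-\kappa})2^{-j\kappa}$ in place of $k$, and sum over $j<J$. Since $\sum k_j\le k$, the lemma follows with $P=P_0$. ∎

*Proof of Proposition 1.* Put $\beta=1/\gamma$, $\alpha=\rho\beta$ and $\tau=1-1/p$. Fix $\alpha'$ with $1/p-1/2<\alpha'<\alpha$.

*Step 1: finite subsets.* Let $S\subset K$ satisfy $\log|S|\le k$, where $k\ge1$, and let $n'\ge k$ be an integer. We claim that some projection $P'$ of rank at most $n'$ satisfies
$$e_{k/2}((I-P')S)\le C(n')^{-\beta}(n'/k)^{\alpha'}. \tag{9.1}$$

We apply Maurey's empirical method to $K'=\operatorname{conv}(\pm S)$ in the norm of $K$, an idea used for entropy duality by Bourgain, Pajor, Szarek and Tomczak-Jaegermann (1989). Each $v\in K'$ is the mean of a random element of $\pm S$. By symmetrization and type $p$, the average of $l$ independent copies is at expected $\|\cdot\|_K$-distance at most $Cl^{-\tau}$ from $v$. Hence $K'$ is covered by $(2|S|)^l\le e^{2kl}$ translates of $Cl^{-\tau}K$.

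For $m\ge4k$, take $l=\lfloor m/(4k)\rfloor$ and use $e_{m/2}(K)\le Cm^{-\beta}$. For $k\le m<4k$, use $K'\subset K$. In both cases,
$$e_m(K')\le C(k/m)^\tau m^{-\beta}.$$
Since $1/2<\alpha'+\tau<\beta+\tau$, Lemma 2 applies to $K'$ with these two exponents, rank $n'$ and $\eta=C(k/n')^\tau(n')^{-\beta}$. This proves (9.1).

*Step 2: one projection for all scales.* It suffices to treat $n=2^J$. Put $\kappa=(\alpha-\alpha')/\beta\in(0,1)$, $k_j=2^{-j}n$ and $n_j=\lceil2^{-j\kappa}n\rceil$. Let $S_0\subset K$ be a $Cn^{-\beta}$-net of $K$ with $\log|S_0|\le n$.

For $j=0,\dots,J$, apply (9.1) to $S_j$ with $k=k_j$ and $n'=n_j$. We obtain a projection $P_j'$ of rank at most $n_j$ and a subset $S_{j+1}\subset S_j$ with $\log|S_{j+1}|\le k_{j+1}$, such that $(I-P'_j)S_{j+1}$ is a net of $(I-P_j')S_j$ of radius
$$Cn_j^{-\beta}(n_j/k_j)^{\alpha'}\le Cn^{-\beta}2^{j\alpha}.$$

Let $P$ project onto the sum of the ranges of the $P_j'$. Its rank is at most $\sum_{j\le J}n_j\le Cn$, and $\|(I-P)v\|\le\|(I-P'_j)v\|$ for all $v$ and $j$. Adding the radii, we see that $(I-P)S_j$ is a $Cn^{-\beta}2^{j\alpha}$-net of $(I-P)K$ for every $j\le J+1$. The set $S_{J+1}$ is a single point, because $k_{J+1}=1/2<\log2$. Therefore
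$$e_k((I-P)K)\le Cn^{-\beta}(n/k)^\alpha$$
for $0<k\le n$. For $k>n$, the same bound follows from $e_k(K)\le Ck^{-\beta}$ and $\alpha<\beta$. Inverting it gives (3.1). ∎

### 9.2 Covering estimates

Estimates like the next one are known (Edmunds and Netrusov, 2014; Mayer and Ullrich, 2021). We include a proof of the form that we use.

**Lemma 3.** *Let $1\le p<2$ and $\sigma=1/p-1/2$, and let $U=\{v\in(\mathbb R^a)^n:\sum_l\|v_l\|^p\le1\}$. For $0<r<1/\sigma$ and $u>0$,*
$$H(U,u)\le C_{p,r}\,na\,(un^\sigma)^{-r},\qquad H(U,u)\le C(a+\log n)\,u^{-1/\sigma}.$$

*Proof.* As $U\subset B$, assume that $u<1$. Put $m=\lceil\min\{u^{-1/\sigma},(\sqrt n/u)^p\}\rceil$ and $h=m^{-1/p}$. For $v\in U$, let $m_l=\lfloor m\|v_l\|^p\rfloor$, so that $\sum m_l\le m$.

If $m_l=0$, replace $v_l$ by zero. Otherwise $\|v_l\|\le2m_lh$, and we round $v_l$ to an $h$-net of size $(1+4m_l)^a$. The squared error is at most
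$$\sum_l\min(h,\|v_l\|)^2\le\min(nh^2,h^{2-p})\le u^2.$$
With $z=m/n$, concavity of the logarithm gives
$$H(U,u)\le\log\binom{n+m}m+na\log(1+4z)\le nz\log(1+1/z)+2na\log(1+4z).$$

Let $y=un^\sigma$, so that $z\le2\min(y^{-1/\sigma},y^{-p})$. The right side is at most $Cna\,z^{r\sigma}$ if $y\ge1$, and at most $Cna\log(2/y)$ if $y<1$. This proves the first bound. It is also at most $m(\log(1+n)+8a)$, which proves the second. ∎

**Lemma 4.** *Let $S_j$, $j\ge0$, be balls with summable radii, and let $\eta_j=2^{-bj}$ with $b>0$. Suppose that $H(S_j,u)\le C\eta_j^{-\gamma}(\eta_j/u)^r$ for all $j$ and $u$, both for $r=r_-$ and for $r=r_+$, where $0<r_-<\gamma<r_+$. Then*
$$H\Big(\sum_{j\ge0}S_j,u\Big)\le Cu^{-\gamma},\qquad H\Big(\sum_{j\ge J}S_j,u\Big)\le C\eta_J^{-\gamma}(\eta_J/u)^{r_+}.$$

*Proof.* Put $z_j=\eta_j/u$, and cover $S_j$ at radius $u_j=cu\min(z_j,1/z_j)^\kappa$, where $c=c(\kappa)$ ensures that $\sum u_j\le u$. The cost is at most $Cu^{-\gamma}z_j^{r-\gamma}\max(z_j,1/z_j)^{\kappa r}$. Use $r_-$ when $z_j\ge1$ and $r_+$ otherwise. For small $\kappa$, the costs form two convergent geometric series, and all but finitely many $S_j$ are covered by $u_jB$ alone. For the second bound, use $u_j=cu(\eta_j/\eta_J)^\kappa$ and $r=r_+$. ∎

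### 9.3 A hypercube bound

The last lemma is a variant of Assouad's bound.

**Lemma 5.** *Let $\psi_1,\dots,\psi_m$ be orthonormal and let $0<\omega\le\epsilon$. A class containing at least $31/32$ of the functions $\omega\sum_a\xi_a\psi_a$, $\xi\in\{-1,1\}^m$, has minimax risk at least $m\omega^2/40$.*

*Proof.* Projecting an estimator onto the convex hull of these functions does not increase its loss at any of them, and makes that loss at most $4m\omega^2$. Under the uniform prior, the estimated $a$-th coefficient fails to have the sign $\xi_a$ with probability at least $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. The average risk is thus at least $0.15\,m\omega^2$. The functions outside the class contribute at most $m\omega^2/8$ to it. ∎
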